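# Rate Selection with Multi-Level Feedback: Optimal Regret Uniformly over Instances and Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless panoramic scene delivery, a frame is useful only if both the viewport prediction and the transmission succeed, and the sender observes both outcomes. Gupta, Chen, Li and Srikant showed that the optimal regret of choosing among $K$ rates for $n$ slots is $C(\theta)\log n+o(\log n)$, with an error term that depends on the unknown instance $\theta$. We give an algorithm whose regret is at most $C(\theta)\log n+cK$ for every instance and every $n$, where $c$ is an absolute constant. We also determine the best uniform remainder when the reward is a product of $m$ observed outcomes. Its order is $K$ for $m\le4$ and $K\log\log n$ for $m\ge5$, with constants independent of $m$.**

## I. Introduction

A headset displays only part of a panoramic scene, so the sender must choose how much of the scene to transmit. A large portion is more likely to cover the viewport and less likely to get through the channel. Chen, Li and Srikant [2] and Gupta, Chen, Li and Srikant [1] model this choice as a bandit problem with two-level feedback, in which the reward is the product of two observed Bernoulli variables. The main theorem of [1] states that a variant of KL-UCB [3] has regret $C(\theta)\log n+o(\log n)$, with the best possible coefficient $C(\theta)$.

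That statement does not control a session of given length, because the convergence may be slow for the instance at hand. We ask whether $C(\theta)\log n$ bounds the regret at all times, up to a remainder that does not depend on the instance. We allow any number $m$ of levels, since stages such as rendering and decoding may also fail.

The coefficient $C(\theta)$ is a case of the lower bounds of Lai and Robbins [4] and Burnetas and Katehakis [5]. Ramdas [6] characterizes the reward models in which such bounds are attainable asymptotically. Wu et al. [7] obtain a matching asymptotic result for a different scene delivery model, where prediction outcomes are revealed for all rates. For scalar bounded rewards, Honda and Takemura [8] and Garivier et al. [9] obtain a second term of order $-\log\log n$, and this order is optimal for a natural class of algorithms [10]. Their remainders depend on the instance. Moreover, their algorithms use only the reward, which in our problem can increase the leading coefficient by an unbounded factor.

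Several of our tools have earlier sources. Madansky [11] used the likelihood ratio for a product of binomial parameters in reliability theory. Sums of exponentiated empirical divergences appear in the analysis of Maillard sampling [12], and we use such a sum as the index itself. Lemma 2 uses the method of mixtures [13]. Our lower bound combines the change of measure in [10] with the counting of distinguishable alternatives familiar from Pollak [14] and Rissanen [15].

The contributions are the following.

1) For $m\le4$, which includes the model of [1], we replace the $o(\log n)$ term by an absolute constant per rate, without knowledge of the horizon (Section III). The algorithm of [1] does not have this property (Section IV).
2) For all $m$, we obtain the remainder $O(K\log\log n)$, with no dependence on $m$. The main tool is a dimension-free moment bound for the likelihood ratio (Section V-A).
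3) We prove that both orders are optimal, so a remainder bounded in $n$ is possible exactly when $m\le4$. For $m\ge9$ it is impossible even at a single known horizon (Section V-B).

## II. Problem Formulation

There are $K\ge2$ rates, or arms, and $m\ge2$ levels. Arm $k$ has an unknown parameter $\theta_k\in[0,1]^m$. Selecting it reveals $m$ independent Bernoulli outcomes with means $\theta_{k,1},\dots,\theta_{k,m}$, independently of the past, and the reward is their product. The model of [1] is the case $m=2$. We represent the observations by $K$ independent i.i.d. streams, and write $S_{k,s}$ for the vector of success counts in the first $s$ observations of stream $k$.

Let $\Pi(p)=\prod_jp_j$, $\mu^*=\max_k\Pi(\theta_k)$ and $\Delta_k=\mu^*-\Pi(\theta_k)$. If arm $k$ is selected $T_k(n)$ times in $n$ slots, the regret is
$$R(n)=\sum_k\Delta_k\,\mathbb E[T_k(n)].$$
Let $d$ be the Bernoulli KL-divergence, summed over coordinates when its arguments are vectors. Define
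$$D(p,y)=\min_{q\in[0,1]^m:\ \Pi(q)\ge y}d(p,q),\qquad D_k=D(\theta_k,\mu^*),\qquad C(\theta)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{D_k},$$
with $1/\infty=0$. Any algorithm with regret $o(n^\alpha)$ for all instances and all $\alpha>0$ satisfies $\liminf R(n)/\log n\ge C(\theta)$ [5], [10].

We study the best uniform remainder
$$\rho_{m,K}(n)=\inf_{\text{algorithms}}\ \sup_\theta\ \max_{t\le n}\ \{R(t)-C(\theta)\log t\}.$$
The algorithms in the infimum may be randomized and may know $n$.

## III. Algorithm Design

In slot $t$, the algorithm of [1] gives an arm with $s$ observations the index
$$\max\{y:\ sD(S_{k,s}/s,y)\le\log(1+t\log^2t)\}. \tag{1}$$
We change this rule in two ways. We add up the likelihood ratios over all past sample sizes, and for $m\ge5$ we give each level one fictitious success.

Set $a=0$ if $m\le4$ and $a=1$ otherwise. With $\mathbf 1=(1,\dots,1)$, define
$$G_{k,s}(y)=(s+a)\,D\!\left(\frac{S_{k,s}+a\mathbf 1}{s+a},y\right),\qquad W_{k,s}(y)=y\sum_{r=1}^s\left(e^{G_{k,r}(y)}-1\right).$$
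The function $W_{k,s}(y)$ is nondecreasing in $s$ and $y$. By Lemma 1 below, it is continuous in $y\in(0,1)$.

> **Algorithm 1: Cumulative KL-UCB with multi-level feedback**
>
> In each slot $t=1,2,\dots$, select an arm that maximizes
> $$U_k(t)=\sup\{y\in[0,1):\ W_{k,T_k(t-1)}(y)\le t\}.$$

**Theorem 1.** *There is an absolute constant $c$ such that, for all $m,K,\theta$ and all $n\ge1$, Algorithm 1 satisfies*
$$R(n)\le C(\theta)\log n+\begin{cases}cK,&m\le4,\\ cK\log\log(n+2),&m\ge5.\end{cases}$$
*In particular, $R(n)/\log n\to C(\theta)$.*

The theorem follows by summing Theorem 3 of Section V-A over the arms. That result is proved in three steps.

1) For an optimal arm and $y<\mu^*$, we bound the mean of $W_{k,\infty}(y)$. This controls how long its index can stay below $y$.
2) For a sub-optimal arm, we bound $G_{k,s}$ below by a random walk.
3) We combine the two bounds. Summing over sample sizes lowers the level that the walk must reach, and this saving absorbs the errors of order $1/D_k$.

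The next result shows that neither remainder can be improved.

**Theorem 2.** *For every $K\ge2$ there is an $n_K$ such that the following hold for $n\ge n_K$.*

1) *For every $m$, $\rho_{m,K}(n)\ge(K-1)/2$.*
2) *For every $m\ge5$, $\rho_{m,K}(n)\ge\frac{K-1}{500}\log\log n$.*
3) *For every $m\ge9$ and every algorithm, even one designed for the horizon $n$,*
$$\sup_\theta\{R(n)-C(\theta)\log n\}\ge\tfrac{K-1}{13000}\log\log n.$$

Thus, for large $n$, $\rho_{m,K}(n)$ is within absolute factors of $K$ when $m\le4$, and of $K\log\log n$ when $m\ge5$.

**Remark 1.** The threshold has an informal explanation. With $L=\log n$, arms whose success probabilities are all below $L^{-1/2}$ fall into about $L^{m/4}$ distinguishable types. These types have almost the same closest optimal alternative. Abandoning every type on schedule costs regret of about $L^{m/4}$ under that alternative, while the guarantee leaves room for only $O(L\log L)$.

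## IV. Performance Evaluation

We compare the algorithms analytically, on the two-level instances $\theta_1=(u,u)$, $\theta_2=(0,0)$.

### A. Comparison with Single Feedback

Here $D(\theta_2,y)=-2\log(1-\sqrt y)$, so $C(\theta)\sim u/2$ as $u\to0$. If only the reward is used, the optimal coefficient is $-u^2/\log(1-u^2)$, which tends to $1$. Bounds for scalar rewards therefore cannot give Theorem 1.

### B. Comparison with Two-Level KL-UCB

Take $u=1/2$ and run the rule (1). By the inequalities of Hoeffding and Pinsker, the following event has probability $1-O(1/n)$: in every slot $t\le n$ in which arm 1 has at least $n/2$ observations, its index is at most $y_n=1/4+n^{-1/3}$.

On this event, either $T_2(n)\ge n/2-1$, or arm 1 is selected in such a slot. In the second case the index of arm 2 in that slot is at most $y_n$, so
$$T_2(n)D(\theta_2,y_n)\ge\log\big(1+\tfrac n2\log^2\tfrac n2\big).$$
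Consequently
$$R(n)\ge C(\theta)(\log n+2\log\log n)-O(1).$$
The remainder of the rule (1) is thus unbounded even on one fixed instance.

## V. Performance Analysis

### A. Regret of Cumulative KL-UCB

In this subsection, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. We first describe how the minimization defining $D$ responds to a change in its constraint.

**Lemma 1.** *Let $\Pi(p)<y<1$, and put $D=D(p,y)$, $\Delta=y-\Pi(p)$ and $\delta=\Delta/y$. Let $p(u)=\mathbf 1-e^{-u}(\mathbf 1-p)$, and let $b>0$ solve $\Pi(p(b))=y$. For $0<\gamma<1$, put $y_\gamma=\Pi(p(\gamma b))$ and $\epsilon_\gamma=\log(y/y_\gamma)$. Then:*

1) $\displaystyle D=d(p,p(b))=\int_0^be^u\log\frac{y}{\Pi(p(u))}\,du.$

2) $\displaystyle D(p,y_\gamma)\ge\gamma^2D,\qquad \epsilon_\gamma\le\frac{2D}{b}\log\frac1\gamma,\qquad \Delta\le b\le\frac{2D}{\delta}.$

3) $\displaystyle \frac{1-y}{\epsilon_\gamma^2}\le\frac1{(1-\gamma)^2}\min\Big\{\frac{e^b}{D},\frac{e^{2b}}{\delta^2}\Big\},\qquad \frac{1-y}{\epsilon_{1/2}^2}\le\frac{4e}{D}+\frac5\delta.$

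*Proof.* Put $q=p(b)$ and $\lambda=e^b-1$, so that $p=(1+\lambda)q-\lambda\mathbf 1$. Substitution gives, for all $z\in(0,1]^m$,
$$d(p,z)=d(p,q)+(1+\lambda)d(q,z)+\lambda\log\frac{\Pi(z)}y. \tag{2}$$
Hence $D=d(p,q)$. Let $f(u)=d(p,p(u))$ and $h(u)=\log\Pi(p(u))$. For $u>0$,
$$h'(u)=\sum_j\frac{1-p_j(u)}{p_j(u)},\qquad f'(u)=(e^u-1)h'(u)=\sum_j(1-p_j)\Big(1-\frac{p_j}{e^u-1+p_j}\Big).$$
Writing $e^u-1=\int_0^ue^vdv$ in $D=\int_0^bf'$ and exchanging the integrals proves 1).

The function $f'$ is nonnegative, nondecreasing and concave, so $f'(\gamma u)\ge\gamma f'(u)$. It follows that $D(p,y_\gamma)=f(\gamma b)\ge\gamma^2D$ and $D\le bf'(b)\le2D$. Thus $h'(u)\le2D/(bu)$ on $(0,b]$, which gives the upper bound on $\epsilon_\gamma$. The elementary inequality
$$\sum_j(1/z_j-1)\le1/\Pi(z)-1 \tag{3}$$
gives $(e^h)'\le1$, so $\Delta\le b$.

Next we show that
$$\epsilon_\gamma\ge\frac{(1-\gamma)D}{\lambda},\qquad \epsilon_\gamma\ge(1-y)(e^{(1-\gamma)b}-1),\qquad \epsilon_\gamma\ge\frac\delta\lambda(e^{(1-\gamma)b}-1). \tag{4}$$
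The first bound holds because $h'(u)\ge h'(b)\ge D/(b\lambda)$ for $u\le b$. For the second, $h'\ge-h$ implies that $-e^uh(u)$ is nonincreasing, and $-h(b)\ge1-y$. For the third, the function $x\mapsto\prod_j(1-x(1-p_j))$ is convex on $[0,1]$. Its chord over $[e^{-b},1]$ gives $y-y_\gamma\ge\Delta(e^{(1-\gamma)b}-1)/\lambda$, and $\epsilon_\gamma\ge1-y_\gamma/y$.

Inserting the third bound in 1) gives $D\ge(\delta/\lambda)\int_0^b(e^b-e^u)du\ge\delta b/2$, which completes 2).

For the first claim of 3), multiply the first two bounds in (4), or square the third, and use $\lambda\le be^b$. This also gives the second claim when $b\le1$. When $b>1$, the last two bounds in (4) give
$$\frac{1-y}{\epsilon_{1/2}^2}\le\frac{e^{b/2}+1}{\delta(e^{b/2}-1)}\le\frac5\delta.\qquad\square$$

**Theorem 3.** *Let $\kappa_n=1+a\log\log(n+2)$. Under Algorithm 1, every sub-optimal arm satisfies*
$$\mathbb E[T_k(n)]\le\frac{\log n}{D_k}+O\Big(\frac{\kappa_n}{\Delta_k}\Big).$$

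The proof rests on two lemmas.

**Lemma 2** (Underestimating the optimal arm). *If $\mu=\Pi(\theta_k)\in(0,1)$, then for every $\epsilon>0$,*
$$\mathbb E[W_{k,\infty}(\mu e^{-\epsilon})]\lesssim1+\frac{1-\mu}{\epsilon^2}.$$

*Proof.* By monotonicity we may assume $\epsilon\le1$. Drop the index $k$, and put $y=\mu e^{-\epsilon}$ and $\omega=(1-y)/y$. For a sample size $s$ and a real $\Lambda>0$, write $N=s+\Lambda$.

*Step 1: reduction to an integral.* Fix $s$, let $S_1,\dots,S_m$ be the success counts, and define
$$\Psi_y(\Lambda)=\Lambda\log y+\sum_j\int_{S_j+a}^{s+a}\log(1+\Lambda/x)\,dx.$$
Then $\Psi_y'(\Lambda)=\log(y/\Pi(q))$, where $q_j=(S_j+a+\Lambda)/(s+a+\Lambda)$.

Suppose $G_s(y)>0$. The substitution $\Lambda=(s+a)(e^u-1)$ in Lemma 1(1) shows that $G_s(y)=\Psi_y(\Lambda_0)$, where $\Lambda_0>0$ is the zero of $\Psi_y'$. Put $w=\sqrt{(s+a+\Lambda_0)/\omega}$. By (3), $-\Psi_y''\le w^{-2}$ on $[\Lambda_0,\infty)$. Some level has failed, so $y\le1-1/(s+a+\Lambda_0)$, and therefore $\omega w\ge1$.

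For $\Lambda\in[\Lambda_0+w,\Lambda_0+2w]$ we obtain
$$G_s(y)\le\Psi_\mu(\Lambda)-\epsilon\Lambda+2,\qquad N\le3\omega w^2\le3\omega\Lambda^2.$$
Exponentiate the first inequality, average over this interval, and use $1/w\le\sqrt{3\omega/N}$. Taking expectations and summing over $s$ gives
$$\mathbb E[W_\infty(y)]\lesssim y\int_0^\infty e^{-\epsilon\Lambda}\sum_{s\ge1:\ N\le3\omega\Lambda^2}\sqrt{\frac\omega N}\;Q(s,\Lambda)\,d\Lambda, \tag{5}$$
where
$$Q(s,\Lambda)=\mathbb E\big[e^{\Psi_\mu(\Lambda)};\text{ some }S_j<s\big]=\prod_j\mathbb E[Y_j]-\mu^N,$$
$$Y_j=\theta_j^\Lambda\exp\int_{S_j+a}^{s+a}\log(1+\Lambda/x)\,dx.$$

*Step 2: one level.* Consider one level, with parameter $\vartheta$, count $S$ and factor $Y$. Put $H=\prod_{i=S+1}^s(1+\Lambda/i)$. Then
$$\mathbb E[\vartheta^\Lambda H]=\sum_{F=0}^s\binom NF(1-\vartheta)^F\vartheta^{N-F}\le1. \tag{6}$$
Indeed, the sum is the Taylor polynomial of degree $s$ of $x^N$ about $\vartheta$, evaluated at $1$, and the next derivative is nonnegative. If $a=1$, then $Y\le\vartheta^\Lambda H$, so $Q\le1-\mu^N$ for every $m$.

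Now let $a=0$, and put
$$v=\frac{s\Lambda}N,\qquad \xi=\vartheta N-\Lambda,\qquad \chi=\frac{v^2}{\xi^2+v}\,\mathbb 1\{v\ge1,\ |\xi|\le v/2\}.$$
We claim that
$$\mathbb E[Y]\lesssim1+\chi^{1/4},\qquad\text{and}\qquad \mathbb E[Y]\le1+O(N(1-\vartheta))\ \text{ if }N(1-\vartheta)\le1. \tag{7}$$
Evaluating the integral in $Y$ gives, with $u_i=(i+\Lambda)/N$,
$$\mathbb E[Y;S=i]=\binom si\Big(\frac is\Big)^i\Big(1-\frac is\Big)^{s-i}e^{-Nd(u_i,\vartheta)}. \tag{8}$$
The factor before the exponential is at most $1$. So the term $i=s$ is at most $1$, and the term $i=s-F$ with $F\ge1$ is at most $(eN(1-\vartheta)/F)^F$. This proves the second claim.

For the first claim, suppose $S>v/2$. Comparing the integral with a sum gives
$$Y\le\vartheta^\Lambda H\,\frac{1+\Lambda/S}{1+\Lambda/s}\le\vartheta^\Lambda H\,(1+v/S)\le3\vartheta^\Lambda H.$$
By (6), these values of $S$ contribute at most $3$. If $v<1$, only $S=0$ remains, and it contributes at most $1$.

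Let $v\ge1$ and $i\le v/2$. Since $i\le s/2$, Stirling's bounds show that the factor before the exponential in (8) is at most $(i+1)^{-1/2}$. Also $N(u_i-\vartheta)=i-\xi$ and $Nu_i(1-u_i)\le3v/2$. From
$$d(u,\vartheta)=\int_u^\vartheta\frac{x-u}{x(1-x)}\,dx\ge\frac{(u-\vartheta)^2}{2(u(1-u)+|u-\vartheta|)}$$
we get
$$Nd(u_i,\vartheta)\ge\frac{(i-\xi)^2}{3v+2|i-\xi|}\ge\frac{|i-\xi|}{5\sqrt v}-1.$$
Put $J=|\xi|+\sqrt v$. Splitting the sum at $i=J/2$ gives
$$\sum_{i\ge0}\frac{e^{-|i-\xi|/(5\sqrt v)}}{\sqrt{i+1}}\lesssim\sqrt J\,e^{-J/(10\sqrt v)}+\sqrt{v/J}\lesssim\sqrt{v/J}\lesssim1+\chi^{1/4}.$$
This proves (7).

We have $\sum_j(1-\theta_j)\le\log(1/\mu)$, and $m\le4$ when $a=0$. Apply the second claim of (7) when $N\log(1/\mu)\le1$, and the first otherwise. For both values of $a$ this gives
$$Q(s,\Lambda)\lesssim\min\{1,N\log(1/\mu)\}+(1-a)\sum_j\chi_j. \tag{9}$$

*Step 3: summation.* The weights $\sqrt{\omega/N}$ in (5) sum to $O(\omega\Lambda)$. Since $y\omega=1-y$ and $N\le3\omega\Lambda^2$, the first term of (9) contributes at most a constant times
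$$\frac{1-y}{\epsilon^2}\min\Big\{1,\frac{\omega\log(1/\mu)}{\epsilon^2}\Big\}.$$
If $\epsilon\le2(1-\mu)$, then $1-y\le3(1-\mu)$. Otherwise $\mu>1/2$, $1-y\le\omega\lesssim\epsilon$ and $\log(1/\mu)\le2(1-\mu)$. In either case the contribution is $O((1-\mu)/\epsilon^2)$.

For the second term, note that $\xi=\vartheta N-\Lambda=s-(1-\vartheta)N$ and $v\le\min\{s,\Lambda\}$. So $\chi\ne0$ forces $N\ge\Lambda/(2\vartheta)$ and $v\asymp v_0:=(1-\vartheta)\Lambda\ge1/2$. As $s$ varies, $\xi$ runs through a progression with step $\vartheta$. Using $\vartheta\ge\mu>y$,
$$\sum_s\frac{\chi}{\sqrt N}\lesssim\sqrt{\frac\vartheta\Lambda}\cdot\frac{v_0^2}{\vartheta\sqrt{v_0}}=\frac{(1-\vartheta)^{3/2}}{\sqrt\vartheta}\Lambda\le(1-\mu)\sqrt\omega\,\Lambda.$$
Each of the at most four levels thus contributes $O((1-\mu)/\epsilon^2)$ to (5). $\square$

Now fix a sub-optimal arm $k$ and assume $\mu^*<1$. Use the notation of Lemma 1 with $(p,y)=(\theta_k,\mu^*)$, and define
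$$M=\frac1D+\frac1\Delta,\qquad M_x=M+\frac{a\log(x+16)}\Delta,\qquad \tau_\gamma(x)=\min\{s:W_{k,s}(y_\gamma)>\mu^*Me^x\}.$$

**Lemma 3** (Overestimating a sub-optimal arm). *For $x\ge1$ and $1/2\le\gamma<1$,*
$$\mathbb E\Big[\max\Big\{\tau_\gamma(x),\frac x{2D}\Big\}\Big]\le\frac x{\gamma^2D}+O(M_x),\qquad \mathbb E\Big[\Big(\tau_\gamma(x)-\frac{16x}D\Big)_+\Big]\lesssim M_x.$$

*Proof.* Put $\zeta=x+b+16$, $\eta=a/\zeta^2$, $p'=p(\eta b)$, $q=p(\gamma b)$ and $D'=d(p',q)$. Lemma 1(1), applied to $(p',y_\gamma)$, gives
$$D'=\int_{\eta b}^{\gamma b}e^{u-\eta b}\log\frac{y_\gamma}{\Pi(p(u))}\,du\le D.$$
By Lemma 1(2),
$$D'\ge e^{-\eta b}\gamma^2D-\int_0^{\eta b}\frac{2D}b\log\frac bu\,du\ge\Big(\gamma^2-\frac2\zeta\Big)D\ge\frac D8. \tag{10}$$

Let $\lambda'=e^{(\gamma-\eta)b}-1$. Let $\ell_j$ be the affine function with $\ell_j(1)=\log(p'_j/q_j)$ and $\ell_j(0)=\log(1+\lambda')$. If $p_j'=0$, then $a=0$ and level $j$ never succeeds, so $\ell_j$ is evaluated on the data only at $0$.

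For $r\in[0,1]^m$ and $\Pi(z)\ge y_\gamma$, the variational formula for the KL-divergence gives
$$d(r_j,z_j)\ge\ell_j(r_j)-\log(1+\lambda'-\lambda'z_j/q_j)\ge\ell_j(r_j)+\lambda'\log(z_j/q_j).$$
Summing over $j$ shows that $D(r,y_\gamma)\ge\sum_j\ell_j(r_j)$.

Couple each observation of arm $k$ with a coordinatewise larger vector $X'$ of independent Bernoulli variables with means $p'$. Let $\Sigma_s$ be the random walk with steps $\sum_j\ell_j(X'_j)$. Each $\ell_j$ is decreasing, so
$$y_\gamma e^{G_{k,s}(y_\gamma)}\ge\mu^*e^{\Sigma_s-g}, \tag{11}$$
where $g=\epsilon_\gamma$ if $a=0$ and $g=\epsilon_\eta$ if $a=1$. Lemma 1(2) and $\log\zeta\le\log(x+16)+b$ give $(1+b+g)/D\lesssim M_x$.

The steps have mean $D'$ and variance at most $(2+b)D'$. For the variance, apply $u^2\le(2+u_+)(e^{-u}-1+u)$ to $u=\ell_j(X'_j)\le b$, and use $\mathbb E[e^{-\ell_j(X'_j)}]\le1$.

By (11), each $s$ with $\Sigma_s>x+g$ adds at least $\mu^*e^x/2$ to $W_{k,s}(y_\gamma)$. So for each integer $s_0\ge0$,
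$$\max\{\tau_\gamma(x),s_0+1\}\le s_0+1+2M+\#\{s\ge s_0:\Sigma_s\le x+g\}.$$
Stone's bound [16] implies that a random walk whose steps have mean $A>0$ and variance $V$ spends expected time at most $u_+/A+4(1+V/A^2)$ in $(-\infty,u]$. Applying it from time $s_0$ gives
$$\mathbb E[\max\{\tau_\gamma(x),s_0+1\}]\le s_0+\frac{\mathbb E[(x-\Sigma_{s_0})_+]}{D'}+O(M_x). \tag{12}$$

A centered variable $Z$ satisfies $\mathbb E[(u+Z)_+]\le u_++\mathbb E[Z^2]/(4|u|)$. For $s_0=\lfloor x/(2D)\rfloor$ we have $x-s_0D'\ge x/2$, so the right side of (12) is at most $x/D'+O(M_x)$. By (10), $x/D'\le x/(\gamma^2D)+64/D$, which proves the first claim. For $s_0=\lceil16x/D\rceil$ we have $s_0D'\ge2x$, so $\mathbb E[(x-\Sigma_{s_0})_+]\le(2+b)/2$. This proves the second. $\square$

*Proof of Theorem 3.* If $\mu^*=1$, an optimal arm always has index $1$, while arm $k$ has index below $1$ after its first failure. Hence $\mathbb E[T_k(n)]\le1/\Delta_k$.

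Assume $\mu^*<1$, and put
$$\sigma=\log(\mu^*M),\qquad x=\log n-\sigma,\qquad \bar M=\frac1D+\frac{\kappa_n}\Delta.$$
Note that $e^\sigma=\mu^*/D+1/\delta\ge1$. If $x<0$, then $T_k(n)\le n<M$, which suffices for $n\ge3$, and the case $n\le2$ is trivial. For $x\ge0$ we will prove
$$\mathbb E[T_k(n)]\le\frac{x+\sigma/2}D+c_1\bar M \tag{13}$$
with an absolute constant $c_1$. This implies the theorem, because $x+\sigma/2=\log n-\sigma/2$ and
$$\frac\Delta D\Big(c_1-\frac\sigma2\Big)\le e^\sigma\Big(c_1-\frac\sigma2\Big)_+\le c_1e^{2c_1}.$$

Fix an optimal arm $k^*$ and write $V_\gamma=W_{k^*,\infty}(y_\gamma)$. These variables are independent of stream $k$. Lemmas 1(3) and 2 give
$$\mathbb E[V_{1/2}]\lesssim M,\qquad \mathbb E[V_\gamma]\lesssim1+\frac1{(1-\gamma)^2}\min\Big\{\frac{e^b}D,\frac{e^{2b}}{\delta^2}\Big\}. \tag{14}$$

If $T_k(n)>0$, let $t\le n$ be the last slot in which arm $k$ is selected. If $t<V_\gamma$, then $T_k(n)\le V_\gamma$. Otherwise $U_k(t)\ge U_{k^*}(t)\ge y_\gamma$, so
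$$W_{k,T_k(n)-1}(y_\gamma)\le t. \tag{15}$$
Since $n=\mu^*Me^x$, Lemma 3 yields, for $1/2\le\gamma<1$,
$$\mathbb E[T_k(n)]\le\mathbb E[V_\gamma]+\frac{\max\{x,1\}}{\gamma^2D}+O(\bar M). \tag{16}$$

*Case 1: $x\le64(1+b)$.* Take $\gamma=1/2$ in (16). Since $b/D\le2/\Delta$, the right side is $O(\bar M)$.

*Case 2: $b\le1$ and $64(1+b)<x\le64\sigma$.* Take $\gamma^{-2}=1+1/128$. Then $\mathbb E[V_\gamma]\lesssim M$ and $x/\gamma^2\le x+\sigma/2$, so (16) gives (13).

*Case 3: $x>64(1+b)$, and either $b>1$ or $x>64\sigma$.* Take $\gamma=1-1/x$ and $n_1=e^{\sigma+x/32}$. If $b>1$, then $e^b/D\le2e^{\sigma+x/64}$. If $b\le1$, then $\delta^{-2}\le e^{2\sigma}\le e^{\sigma+x/64}$. By (14) and Markov's inequality,
$$\mathbb P(V_\gamma>n_1)\lesssim x^2e^{-x/64}\lesssim1/x.$$
Suppose $t\ge V_{1/2}$. Then (15) bounds $T_k(n)$ by $\tau_{1/2}(x/32)$ if $t\le n_1$, by $\tau_\gamma(x)$ if $V_\gamma\le n_1<t$, and by $\tau_{1/2}(x)$ in any event. Therefore
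$$T_k(n)\le V_{1/2}+\max\Big\{\tau_\gamma(x),\frac x{2D}\Big\}+\Big(\tau_{1/2}\big(\tfrac x{32}\big)-\frac x{2D}\Big)_++\tau_{1/2}(x)\,\mathbb 1\{V_\gamma>n_1\}.$$
By Lemma 3, (14) and independence, the expectation is at most $x/(\gamma^2D)+O(\bar M)=x/D+O(\bar M)$. This proves (13). $\blacksquare$

### B. Proof of Theorem 2

For part 1, give a uniformly chosen arm the parameter $\mathbf 1$ and the others the parameter $\mathbf 0$. Then $C(\theta)=0$. The good arm is missed in the first $t$ slots with probability at least $1-t/K$. Summing over $1\le t<K$ gives average regret at least $(K-1)/2$.

By Lemma 1, adding levels that always succeed does not change $C(\theta)$. It is therefore enough to prove part 2 for $m=5$ and part 3 for $m=9$. We treat them together, with $n\to\infty$ and implied constants that may depend on $K$.

Put $L=\log n$ and $n_0=\lceil\sqrt n\rceil$. For $m=5$, let $I=\{2n_0+1,\dots,n\}$ and $w_t=1$. For $m=9$, let $I=\{n\}$ and $w_n=n$. Fix an algorithm, and let
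$$\rho=\sup_\theta\max_{t\in I}\{R(t)-C(\theta)\log t\}.$$
We may assume $\rho\le K\log L$.

We use the following change-of-measure inequality [10, (6), (11) and Remark 2]. Suppose two instances differ only in arm $i$, whose parameters are $p$ and $q$. If the event $\mathcal A$ is determined by a bounded stopping time $\tau$, then
$$\mathbb E_p[T_i(\tau)]\,d(p,q)\ge\mathbb P_p(\mathcal A)\log\frac1{\mathbb P_q(\mathcal A)}-\log2. \tag{17}$$

*The instances.* Let $\mathcal P$ be the set of vectors whose coordinates have the form $(i\log L)^2/L$, with integers $0\le i\le L^{1/4}/\log L$. Then $\mathcal P\subset[0,L^{-1/2}]^m$, and for both values of $m$,
$$|\mathcal P|\sum_{t\in I}\frac{w_t}t\ge L^{9/4-o(1)}. \tag{18}$$
Put $\nu=\frac12\mathbf 1$, $\nu'=\nu+L^{-1}\mathbf 1$ and $\nu''=\nu'+L^{-2}\mathbf 1$. Fix $p_2,\dots,p_K\in\mathcal P$ and $k\ge2$, and consider three instances.

- Under $\mathbb P$, the arms are $(\nu,p_2,\dots,p_K)$.
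- Under $\mathbb P'$, arm $k$ is changed to $\nu'$. This law does not depend on $p_k$.
- Under $\mathbb P''$, arm $k$ is changed to $\nu'$ and arm 1 to $\nu''$.

Lemma 1 gives $D(\nu,\Pi(\nu'))=d(\nu,\nu')\asymp L^{-2}$ and $D(\nu',\Pi(\nu''))\asymp L^{-4}$. The corresponding gaps have orders $L^{-1}$ and $L^{-2}$. The regret bound at time $n$ therefore implies
$$\mathbb E[n-T_1(n)]=O(L),\qquad \mathbb E'[T_1(n)]\le\frac L{d(\nu,\nu')}+O(L^2),\qquad \mathbb E''[n-T_1(n)]=O(L^5). \tag{19}$$

*Step 1: little regret is available for mistakes under $\mathbb P'$.* By (19), the event $\{T_1(n)<n_0\}$ has probability $1-O(L^3/\sqrt n)$ under $\mathbb P'$ and $O(L^5/n)$ under $\mathbb P''$. Apply (17), stopping at the earlier of time $n$ and the $n_0$-th selection of arm 1. This gives
$$\mathbb E'[\min\{T_1(n),n_0\}]\,d(\nu,\nu'')\ge L-5\log L-O(1).$$
Since $d(\nu,\nu'')=(1+O(1/L))\,d(\nu,\nu')$, subtraction from (19) gives $\mathbb E'[(T_1(n)-n_0)_+]=O(L^2\log L)$.

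Let $\mathcal B_t=\{T_1(t)\ge t/2\}$. For large $n$ we have $\sum_{t\in I}w_t\mathbb 1\{\mathcal B_t\}\le4(T_1(n)-n_0)_+$, so
$$\sum_{t\in I}w_t\,\mathbb P'(\mathcal B_t)=O(L^2\log L). \tag{20}$$

*Step 2: different values of $p_k$ cause disjoint mistakes.* Fix $t\in I$ and let $s_0=\lfloor L/40\rfloor$. By (19), $\mathbb P(\mathcal B_t^c)=O(L/t)$ and $\mathbb P'(\mathcal B_t)=O(L^3/t)$. Each observation of arm $k$ multiplies $d\mathbb P/d\mathbb P'$ by at most $3^m$, and $3^{ms_0}\le n^{1/4}$. Hence
$$\mathbb P(\mathcal B_t,\ T_k(t)<s_0)=O(L^3n^{-1/4}).$$

Let $\hat p=S_{k,s_0}/s_0$. For $p\in\mathcal P$, let $\mathcal B_{t,p}$ be the event that $\mathcal B_t$ holds, $T_k(t)\ge s_0$, and
$$\big\|\sqrt{\hat p}-\sqrt p\,\big\|_\infty<\frac{\log L}{2\sqrt L},$$
with square roots taken coordinatewise. For fixed $t$ these events are disjoint. Chernoff's bound and $d(u,v)\ge(\sqrt u-\sqrt v)^2$ show that, for $p=p_k$, the last condition fails with $\mathbb P$-probability at most $2m\exp(-s_0\log^2L/(4L))$. Thus $\mathbb P(\mathcal B_{t,p_k})\ge1-1/L$ for large $n$.

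Apply (2) with $p=p_k$, $y=2^{-m}$ and $z=\nu'$. Here $\lambda\le1$, and the coordinates of $q$ have geometric mean $1/2$ and differ by at most $L^{-1/2}$. It follows that $d(p_k,\nu')=D_k+O(1/L)$, where $D_k$ refers to the instance $\mathbb P$.

Define
$$e_k=e_k(t,p_2,\dots,p_K)=D_k\,\mathbb E[T_k(t)]-\log t.$$
Since $\mathbb E[T_k(t)]=O(L)$, inequality (17) gives
$$\mathbb P'(\mathcal B_{t,p_k})\gtrsim\frac{\exp(-e_k)}t. \tag{21}$$
In particular, $e_k\ge-3\log L-O(1)$ for every $k\ge2$.

The definition of $\rho$ gives $\sum_{k\ge2}(\Delta_k/D_k)e_k\le\rho$. Also $\Delta_k/D_k\to c_m:=2^{-m}/(m\log2)$ uniformly over $\mathcal P$. Hence $|e_k|=O(\log L)$ for every $k\ge2$, and
$$c_m\sum_{k\ge2}e_k\le\rho+o(\log L), \tag{22}$$
uniformly in $t,p_2,\dots,p_K$.

*Step 3: averaging.* Fix $k$ and the parameters of the other arms. By (20), (21) and disjointness,
$$\sum_{t\in I}\frac{w_t}t\sum_{p_k\in\mathcal P}\exp(-e_k)=O(L^2\log L).$$
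Draw $t\in I$ with probability proportional to $w_t/t$, and draw $p_k$ uniformly. By (18) and Jensen's inequality, the mean of $e_k$ is at least $(1/4-o(1))\log L$.

Average also over the other parameters, sum over $k$, and use (22). We obtain
$$\rho\ge(c_m/4-o(1))(K-1)\log L.$$
Since $c_5/4>1/500$ and $c_9/4>1/13000$, parts 2 and 3 follow. $\blacksquare$

## VI. Conclusion

For two-level rate selection, the asymptotically optimal regret $C(\theta)\log n$ can be guaranteed at every time and on every instance, up to an absolute constant per rate. The same holds for three and four levels. From five levels on, the optimal remainder has order $K\log\log n$, however many levels there are.

We have not optimized the absolute constant, which is large in our proof, and Algorithm 1 stores the history of each arm's counters. For guarantees required only at one known horizon, our results give the order of the remainder when $m\le4$ or $m\ge9$, and leave $5\le m\le8$ open.
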